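# Offline Occupancy-based Policy Gradient: Global Convergence, Characterization, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping a policy's occupancy to the data distribution makes policy gradient (PG) applicable to any offline dataset. Whether the resulting method finds a good policy has been open unless the data covers every policy. We show that it does, once the clipped occupancy is restarted from the data at every timestep. Under completeness and gradient domination conditions on the policy class, projected gradient ascent competes with every policy that the data covers with coefficient $K$. Its suboptimality is $\widetilde O(Kn^{-1/3})$, simultaneously for all $K$. The algorithm trains a standalone parametric policy, calls only supervised learning oracles, and models no value function.

We also determine when such a result is possible. For classes with separate parameters at each timestep, the offline objective has no spurious stationary points for any reward if and only if the same is true of online PG with exploratory initialization. If the online conditions hold only for the true reward, offline optimization over the class is NP-hard to approximate within any constant factor, even when the data covers the optimal policy.

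## 1 Introduction

The standard goal of offline reinforcement learning (RL) is to compete with any policy that the data covers. Most algorithms that reach this goal define their policy implicitly, through pessimistic critics or the solution of a minimax problem [XCJMA21; CXJA22; ZHHJL22]. In practice, a policy has its own parameters and is trained by gradient ascent. Extending the theory to this case is a recognized difficulty [LZJ26].

Huang and Jiang [HJ24] proposed a natural candidate: gradient ascent on the return of a smoothly clipped occupancy, with gradients estimated by forward regression. They proved convergence to stationary points on arbitrary data. Their global guarantees, however, need either coverage of all policies or a mismatch coefficient that has the current iterate in its denominator and can be infinite. They posed weaker conditions, or corresponding hardness results, as an open problem.

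The obstacle they identify is a conflict between two mechanisms. Online PG avoids vanishing gradients by starting episodes from an exploratory distribution, and offline the data could play this role. But the added mass triggers clipping, which erases gradients again. They ask whether avoiding this takes exponentially large clipping thresholds [HJ24, App. C.5].

We show that polynomial thresholds suffice. The restarted occupancy has mass at most $H$ in each layer. So the states where it exceeds $C$ times the data have data probability at most $H/C$, whatever the policy. A comparator covered with coefficient $K$ visits them with probability at most $KH/C$. Clipping may therefore remove most of the learner's mass while barely affecting any covered comparator.

Related work is discussed in App. A. Our contributions are:

1. **Optimality and characterization** (Sec. 3). We bound suboptimality by stationarity with no coverage assumption on the iterates. We prove that offline and online PG have benign landscapes for exactly the same layerwise policy classes. The bound extends to concave functionals of the occupancy.
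2. **Global convergence from samples** (Sec. 4). We give an oracle-efficient algorithm whose sample complexity scales as $K^3/\varepsilon^3$. The bound of [HJ24, Cor. C.2] scales as $K^4/\varepsilon^4$ after accounting for smoothing bias, and assumes all-policy coverage.
3. **Hardness** (Sec. 5). The conditions that suffice online, imposed only on the true reward, do not suffice offline for any polynomial-time algorithm unless NP = RP.

## 2 Preliminaries

**Finite-horizon MDP.** States are divided into layers $\mathcal S^0,\dots,\mathcal S^H$. The MDP has actions $\mathcal A$, transitions $P$, initial distribution $d_0$, and reward $R:\mathcal S\to[0,1]$. All sets are finite, but their sizes do not enter our upper bounds. For a measure $\rho$ on state-action pairs and a function $v$ on states, write
$$(\mathbf P\rho)(s')=\sum_{s,a}P(s'|s,a)\rho(s,a),\qquad (Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s').$$
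Let $\mathbf P^\pi d=\mathbf P(d\pi)$, where $(d\pi)(s,a)=d(s)\pi(a|s)$. Occupancies obey $d^\pi_{h+1}=\mathbf P^\pi d^\pi_h$, and the return is $J(\pi)=\sum_{h=1}^H\langle d_h^\pi,R\rangle$.

We allow $\pi(\cdot|s)$ to have mass below one, with the remainder ending the episode. Assigning that remainder to any actions can only increase the return. We use $0/0=0$.

**Offline data.** For each $h<H$ we have an independent dataset $\mathcal D_h$ of $3n$ i.i.d. tuples $(s,a,s',R(s'))$. Here $s\sim d_h^D$, and $a\sim\pi^D(\cdot|s)$ for a known behavior policy. The law of $s'$ is $d_h^{D,\dagger}$. The distributions $d_h^D\in\Delta(\mathcal S^h)$ are arbitrary.

**Policy class.** Fix $C^{\mathbf a}\ge1$. Each state has a nonempty compact set $\mathcal U_s$ of allowed sub-distributions $u\le C^{\mathbf a}\pi^D(\cdot|s)$. Let $\Pi_{\mathcal U}$ contain *all* policies with $\pi(\cdot|s)\in\mathcal U_s$. We optimize over $\Pi_\Theta=\{\pi_\theta:\theta\in\Theta\}\subseteq\Pi_{\mathcal U}$, where $\Theta\subset\mathbb R^{\mathsf p}$ is convex and compact, with diameter at most some $\mathsf D\ge1$. Any class takes this form after the action clipping of [HJ24].

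**Assumption 2.1.** The map $\theta\mapsto\pi_\theta$ is twice continuously differentiable. For some $G\ge1$, its derivatives along unit directions satisfy $|\dot\pi_\theta|\le G\pi_\theta$ and $|\ddot\pi_\theta|\le G^2\pi_\theta$ pointwise on $\Theta$.

**Benchmark.** We compete with the recursively clipped return of [HCJ23], which is also the target of [HJ24].

**Definition 2.1.** For $K\ge1$, let $\bar d_0^\pi=d_0$ and $\bar d^\pi_{h+1}=\mathbf P^\pi(\bar d_h^\pi\wedge Kd_h^D)$. Define
$$\bar J_K^*=\max_{\pi\in\Pi_{\mathcal U}}\sum_{h=1}^H\langle\bar d_h^\pi,R\rangle .$$

In particular, $\bar J^*_K\ge J(\pi)$ for every $\pi\in\Pi_{\mathcal U}$ with $d_h^\pi\le Kd_h^D$ at all $h<H$.

## 3 Offline PG with Restarts

### 3.1 Restarted occupancy and its gradient

Let $\nu_h\in\Delta(\mathcal S^h)$ be the data distribution $d_h^D$ or an estimate of it. We use the smooth clipping function $\sigma(x,c)=xc/(x+c)$.

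**Definition 3.1** (Restarted occupancy). Fix $C\ge1$. Set $x_0^\pi=0$ and
$$q_h^\pi=\sigma(x_h^\pi,C\nu_h)+\nu_h,\qquad x^\pi_{h+1}=\mathbf P^\pi q_h^\pi,\qquad \Phi(\pi)=\sum_{h=1}^H\langle x_h^\pi,R\rangle. \tag{1}$$

We maximize $\Phi$, and measure stationarity by $\mathrm{Gap}(\theta)=\max_{\theta'\in\Theta}\langle\nabla\Phi(\pi_\theta),\theta'-\theta\rangle$. Every policy satisfies
$$\nu_h\le q_h^\pi\le(C+1)\nu_h,\qquad\|x_h^\pi\|_1\le h. \tag{2}$$
The upper bound on $q_h^\pi$ makes estimation possible, and the lower bound keeps gradients from vanishing.

The gradient of $\Phi$ is governed by an MDP with early termination. Define the survival probability
$$\kappa^\pi(s)=\partial_x\sigma\big(x_h^\pi(s),C\nu_h(s)\big)=\left(\frac{C\nu_h(s)}{x_h^\pi(s)+C\nu_h(s)}\right)^2. \tag{3}$$
Set $V^\pi=\kappa^\pi=0$ on $\mathcal S^H$, and define the *terminated values*
$$Q^\pi=P(R+\kappa^\pi V^\pi),\qquad V^\pi(s)=\langle\pi(\cdot|s),Q^\pi(s,\cdot)\rangle .$$
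These appear only in the analysis. The one-step improvement objective and its best improvement are
$$B^\pi(\pi')=\sum_{h<H}\sum_s q_h^\pi(s)\langle\pi'(\cdot|s),Q^\pi(s,\cdot)\rangle,\qquad \Delta(\pi)=\max_{\pi'\in\Pi_{\mathcal U}}B^\pi(\pi')-B^\pi(\pi).$$

**Lemma 3.1.** *Along any differentiable path of policies through $\pi$, the functions $\Phi$ and $B^\pi$ have the same derivative at $\pi$. Under Asm. 2.1, $|\partial_jx_h^\pi|\le hGx_h^\pi$ for each coordinate $j$, and $\Phi$ is $\beta$-smooth in $\theta$ with $\beta=H^5G^2$.*

### 3.2 Optimality of stationary points

The following inequality holds for every MDP and every dataset.

**Theorem 3.1.** *For all $\pi\in\Pi_{\mathcal U}$ and $K\ge1$,*
$$\bar J_K^*-J(\pi)\le K\Big(\Delta(\pi)+\frac{H^3}{C}+H\sum_{h<H}\|\nu_h-d_h^D\|_1\Big). \tag{4}$$
*Moreover, $\max_{\pi'\in\Pi_{\mathcal U}}\Phi(\pi')-\Phi(\pi)\le(C+1)\Delta(\pi)$.*

To pass from $\Delta$ to the gradient we use the two preconditions of [HJ24, Lem. C.6], which originate in [BR24]. We state them for our objective and allow an approximation error.

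**Assumption 3.1.** There are $\varepsilon_\Pi\ge0$ and $m\ge1$ such that for all $\pi=\pi_\theta\in\Pi_\Theta$:

1. (Policy completeness) $\max_{\Pi_{\mathcal U}}B^\pi-\max_{\Pi_\Theta}B^\pi\le\varepsilon_\Pi$.
2. (Gradient domination) $\max_{\Pi_\Theta}B^\pi-B^\pi(\pi)\le m\,\mathrm{Gap}(\theta)$.

With $\nu=d^D$, Eq. (4) becomes
$$\bar J_K^*-J(\pi_\theta)\le K\big(m\,\mathrm{Gap}(\theta)+\varepsilon_\Pi+H^3/C\big).$$
A threshold of $C=KH^3/\varepsilon$ is thus enough, however poorly the iterates are covered. Up to horizon factors it is also necessary for this objective.

**Proposition 3.1.** *For $2\le K\le C$ there is an MDP with $H=2$, directly parameterized policies, and $\nu=d^D$, in which every stationary point of $\Phi$ has $\bar J_K^*-J(\pi)\ge K/(4C)$.*

**Examples.** Asm. 3.1 holds with $\varepsilon_\Pi=0$ and $m=1$ if $\pi_\theta$ is linear in $\theta$ and the class contains a greedy policy for every backup $Pv$. This includes tabular policies. Low-rank MDPs give an example with $kH$ parameters and any number of states and actions.

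**Proposition 3.2.** *Let $P(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ with known $\phi\in\mathbb R^k$, where $\|\phi\|_2\le1$ and $\sum_{s'\in\mathcal S^h}\|\mu(s')\|_2\le B_\mu$. Fix $b\ge2$ and $\tau\in(0,1)$, and set $r=\sqrt bHB_\mu/\tau$. For $\|\theta_h\|_2\le r$ and $s\in\mathcal S^h$, let*
$$p_\theta(a|s)=\pi^D(a|s)\,\ell\big(\langle\phi(s,a),\theta_h\rangle-\omega_\theta(s)\big),\qquad \ell(t)=\frac b2\Big(1+\frac t{\sqrt{1+t^2}}\Big),$$
*where $\omega_\theta(s)$ normalizes the distribution.*

*After adding one artificial action, this class has $C^{\mathbf a}=2b$, $G=5$, $\varepsilon_\Pi=0$ and $m=16r^3$, for every $\nu$ and $C$. Guarantees transfer back to $p_\theta$ in the original MDP, against all stochastic policies $\pi'\le b\pi^D$, at an additive cost of $2\tau H^2$.*

**Characterization.** Call a class *layerwise* if $\Theta=\prod_h\Theta_h$ and the policy on $\mathcal S^h$ depends only on $\theta_h$. Let $J_\lambda$ be the ordinary online return when episodes start from a distribution $\lambda$ over all nonterminal states. Call a stationary point *spurious* if it does not maximize its objective over $\Pi_{\mathcal U}$.

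**Theorem 3.2.** *Fix $P$, $C\ge1$, convex sets $\mathcal U_s\subseteq\Delta(\mathcal A)$, and a differentiable layerwise class. The following are equivalent.*

1. *For every reward and every full-support $\lambda$, the online objective $J_\lambda$ has no spurious stationary point.*
2. *For every reward and all full-support $\{\nu_h\}$, the offline objective $\Phi$ has no spurious stationary point.*

Full support imposes no quantitative coverage, since masses may be arbitrarily small. Sec. 5 shows what happens when the online conditions hold for only one reward.

### 3.3 Optimization of general functionals

Let $F$ be a concave differentiable function of nonnegative measures $(x_1,\dots,x_H)$, with partial derivatives in $[0,1]$. Any concave functional with bounded derivatives has this form after adding a multiple of the total mass and rescaling. The added term is constant over stochastic policies.

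Modify Eq. (1) to $x_0^\pi=d_0$ and $q_h^\pi=\sigma(x_h^\pi,Cd_h^D)+\xi d_h^D$ with $\xi\in(0,1]$, and maximize $F(x^\pi)$. Define $B^\pi$ and $\Delta(\pi)$ using the reward $\nabla F(x^\pi)$. By the chain rule, $B^\pi$ again has the same derivative as the objective at $\pi$.

**Corollary 3.1.** *For all $\pi,\pi'\in\Pi_{\mathcal U}$ and $K\ge1$,*
$$F(\bar d^{\pi'})-F(d^\pi)\le K\big(\Delta(\pi)/\xi+2H^3/C\big)+\xi H^2 .$$

## 4 Offline Algorithm and Analyses

### 4.1 Gradient estimation

We return to the expected return. Split each $\mathcal D_h$ into parts $\mathcal D_h^{\rm mle},\mathcal D_h^{\rm reg},\mathcal D_h^{\rm grad}$ of size $n$. On the first part, fit $\nu_h\approx d_h^D$ and $\nu_h^\dagger\approx d_h^{D,\dagger}$ by maximum likelihood over a class $\mathcal F$.

As in [HCJ23; HJ24], we estimate the flow operator by regressing on the next state. Let $M=(C+1)C^{\mathbf a}$. Given $0\le\rho\le M\nu_h\pi^D$, form the target $y=\rho/(M\nu_h\pi^D)\in[0,1]$ and set
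$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal W}\sum_{(s,a,s')\in\mathcal D_h^{\rm reg}}\big[f(s')-y(s,a)\log f(s')\big],\qquad\widehat{\mathbf P}_h\rho=M\widehat f\,\nu_h^\dagger. \tag{5}$$
With this Poisson loss the error scales with $\sqrt M$, whereas the usual squared-loss bound scales with $M$. For signed $\rho$, let $\widehat{\mathbf P}_h\rho=\widehat{\mathbf P}_h\rho_+-\widehat{\mathbf P}_h\rho_-$. Vector-valued measures are treated coordinatewise.

**Assumption 4.1.** The class $\mathcal F$ is a finite set of distributions containing each $d_h^D$ and $d_h^{D,\dagger}$. The class $\mathcal W$ is a finite set of $[0,1]$-valued functions. For each target $y$ that the algorithm can generate, let $f^*(s')=\mathbb E_{\mathcal D_h}[y(s,a)\mid s']$. Then some $\bar f\in\mathcal W$ has $\bar f\ge f^*$ and $\mathbb E_{d_h^{D,\dagger}}[\bar f-f^*]\le1/n$.

This plays the role of the weight and gradient completeness assumptions in [HJ24].

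*Remark* 4.1. In a low-rank MDP whose density features lie in a finite class $\Upsilon$, a suitable $\mathcal W$ exists with $\log|\mathcal W|\le\log|\Upsilon|+2k\log(12nB_\mu)$ (App. C.4). The algorithm uses the fitted densities only through the ratio $\nu_{h-1}^\dagger/\nu_h$. For trajectory data the true ratio is one, so $\mathcal F$ is unnecessary.

Since data is reused across iterations, we evaluate gradients on a finite net. Let $[\theta]$ be obtained by rounding each coordinate to a multiple of $1/(\beta n\sqrt{\mathsf p})$ and projecting onto $\Theta$. It takes at most $N_\Theta=(\mathsf D\beta n\sqrt{\mathsf p}+2)^{\mathsf p}$ values.

---

**Algorithm 1** Offline occupancy-based PG with restarts

**Input:** data; classes $\Pi_\Theta,\mathcal F,\mathcal W$; threshold $C$; iterations $T$; any $\theta^{(0)}\in\Theta$.

1. Fit $\{\nu_h,\nu_h^\dagger\}$.
2. For $t=0,\dots,T-1$:
   - Set $\pi=\pi_{[\theta^{(t)}]}$, $\widehat x_0=0$ and $\widehat u_0=0$.
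   - For $h=0,\dots,H-1$, compute $\widehat q_h$ and $\widehat\kappa$ from $\widehat x_h$ by Eqs. (1) and (3). Set
   $$\widehat x_{h+1}=\widehat{\mathbf P}_h(\widehat q_h\pi),\qquad\widehat u_{h+1}=HG\,\widehat{\mathbf P}_h\Big(\frac{\widehat\kappa\,\widehat u_h\pi+\widehat q_h\nabla\pi}{HG}\Big),$$
   and truncate each coordinate of $\widehat u_{h+1}$ to $\pm(h+1)G\widehat x_{h+1}$.
   - Set $\widehat g=\sum_{h<H}\frac1n\sum_{\mathcal D_h^{\rm grad}}R(s')\,\widehat u_{h+1}(s')/\nu_h^\dagger(s')$.
   - Update $\theta^{(t+1)}=\mathrm{Proj}_\Theta(\theta^{(t)}+\widehat g/\beta)$.
3. Output $\widehat\pi=\pi_{\theta^{(t+1)}}$ for the $t$ minimizing $\|\theta^{(t+1)}-\theta^{(t)}\|_2$.

---

Here $\widehat u_h$ estimates $\nabla x_h^\pi$. All functions are evaluated only at sampled states. Write $\iota=\log(10H\mathsf pN_\Theta|\mathcal W||\mathcal F|/\delta)$.

**Theorem 4.1.** *Suppose Asm. 2.1 and Asm. 4.1 hold, and $n\ge576HM\iota$. With probability at least $1-\delta$, for all $\theta\in\Theta$,*
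$$\|\widehat g(\theta)-\nabla\Phi(\pi_\theta)\|_2\le\zeta:=200H^4G\sqrt{H\mathsf pM\iota/n}.$$

### 4.2 Global convergence

**Theorem 4.2** (Main result). *Suppose Asm. 2.1 and Asm. 4.1 hold, and Asm. 3.1 holds for the fitted $\nu$. Let $\Lambda=m^2\mathsf D^2G^2H^3\mathsf pC^{\mathbf a}\iota$ and $n\ge\Lambda$. Run Alg. 1 with $C=(n/\Lambda)^{1/3}$ and $T=\lceil n/C\rceil$. With probability at least $1-\delta$, simultaneously for all $K\ge1$,*
$$\bar J_K^*-J(\widehat\pi)\le K\Big(\varepsilon_\Pi+cH^3(\Lambda/n)^{1/3}\Big),$$
*where $c$ is an absolute constant.*

The algorithm uses neither $K$ nor $d_0$, so one output serves every coverage level and every initial distribution. The proof uses Asm. 3.1 only at the output policy.

**Computational efficiency.** Alg. 1 makes $2H$ likelihood calls and $TH(2\mathsf p+1)$ scalar regression calls, with $T\le n$. It solves no minimax problem.

## 5 Hardness under the Online Conditions

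Asm. 3.1 concerns terminated values. Online, it suffices to impose the same two conditions on the *true* values [HJ24, Lem. 3.2]. One might hope that this also suffices offline when the optimal policy is covered. It does not.

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there are a constant $K$ and a family of offline problems with $H=3$, $K$ actions, deterministic transitions, and a uniform behavior policy, with the following properties.*

1. *The class $\Pi_\Theta$ is layerwise and linear in $\theta$. It contains a policy $\pi^*$ that is greedy at every state for the true values of every $\pi\in\Pi_\Theta$. Hence the online conditions hold with $m=1$.*
2. *The policy $\pi^*$ is optimal, $J(\pi^*)=1$, and $d_h^{\pi^*}\le Kd_h^D$ for all $h<H$.*
3. *Unless NP = RP, no algorithm running in time $\mathrm{poly}(|\mathcal S|)$ outputs $\pi\in\Pi_\Theta$ with $J(\pi)\ge\gamma$, with probability $2/3$, on every instance. This holds even if it knows the law of the data exactly.*

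Mixing each policy with the uniform one at a constant rate $\tau$ enforces Asm. 2.1. It keeps $\bar J_K^*\ge(1-\tau)^2$ and preserves the hardness. Asm. 4.1 holds with tabular classes, for which regression is efficient. Thus completeness for terminated values cannot be replaced in Thm. 4.2 by completeness for true values.

## 6 Conclusion

Restarting from the data gives offline occupancy-based PG a global guarantee under single-policy coverage. Among layerwise classes, it has a benign landscape for all rewards exactly when online PG with exploratory starts does. Conditions tied to one reward leave the problem NP-hard.

Our rate of $n^{-1/3}$ is slower than the $n^{-1/2}$ that [HCJ23] obtains by enumerating policies, and we do not know whether gradient ascent can close this gap. The constants $m$, $G$ and $\mathsf D$ may also depend polynomially on the target accuracy, as $m$ and $\mathsf D$ do in Prop. 3.2. For general functionals we have proved only the population bound.

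## References

- [AKLM21] Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. JMLR, 2021.
- [ALMSS98] Arora, Lund, Motwani, Sudan, Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.
- [BR24] Bhandari, Russo. Global optimality guarantees for policy gradient methods. Operations Research, 2024.
- [CXJA22] Cheng, Xie, Jiang, Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
- [DWS12] Degris, White, Sutton. Off-policy actor-critic. ICML, 2012.
- [FK21] Foster, Krishnamurthy. Efficient first-order contextual bandits. NeurIPS, 2021.
- [HCJ23] Huang, Chen, Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.
- [HJ24] Huang, Jiang. Occupancy-based policy gradient: estimation, convergence, and optimality. NeurIPS, 2024.
- [IGW18] Imani, Graves, White. An off-policy policy gradient theorem using emphatic weightings. NeurIPS, 2018.
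- [KL02] Kakade, Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- [Lit94] Littman. Memoryless policies: theoretical limitations and practical results. SAB, 1994.
- [LK26] van der Laan, Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- [LSAB19] Liu, Swaminathan, Agarwal, Brunskill. Off-policy policy gradient with state distribution correction. UAI, 2019.
- [LTMM26] Labbi, Tiapkin, Mangold, Moulines. Beyond softmax and entropy. arXiv:2601.12604.
- [LZJ26] Li, Zhang, Jiang. Beyond state-wise mirror descent: offline policy optimization with parametric policies. arXiv:2602.23811.
- [OPZZ23] Ozdaglar, Pattathil, Zhang, Zhang. Revisiting the linear-programming framework for offline RL with general function approximation. ICML, 2023.
- [Raz98] Raz. A parallel repetition theorem. SIAM J. Computing, 1998.
- [SG14] Scherrer, Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. ECML, 2014.
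- [XCJMA21] Xie, Cheng, Jiang, Mineiro, Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- [Zhe26] Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
- [ZHHJL22] Zhan, Huang, Huang, Jiang, Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

## Appendix

## A Related work

The closest work is [HJ24]. We take from it smooth clipping, forward gradient estimation, the terminated value function, and the concavity argument in the second part of Thm. 3.1 (its Lem. C.8). Its Prop. C.2 already uses the data as a start distribution, but assumes that clipping never binds. Our Eq. (4) lets clipping remove nearly all of the learner's mass. In the negative example of its Prop. C.3, the optimal policy is itself poorly covered, which is consistent with our bound.

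Exploratory restarts go back to [KL02]. Their use in proving that stationary points are optimal appears in [SG14; AKLM21; BR24]. Without clipping, $\Phi$ is a finite-horizon form of the objective of [DWS12], and $q^\pi$ is the emphatic weighting in its gradient [IGW18]. Terminating outside the support of the data is due to [LSAB19], which proves convergence to stationary points.

Guarantees under single-policy coverage are known for pessimistic actor-critic methods [XCJMA21; CXJA22], linear programming methods [ZHHJL22; OPZZ23], and linearly realizable values [Zhe26]. For standalone policies, [LZJ26] shows that a direct extension of state-wise mirror descent fails, and gives other actor updates driven by a pessimistic critic. Our method ascends one fixed objective and has no critic.

Logarithmic losses for mass-dependent regression error are used in [FK21], and KL-based fitting of occupancy ratios in [LK26]. Prop. 3.2 adapts the pairing of a heavy-tailed link with its regularizer, which [LTMM26] studies for tabular online PG. Optimizing restricted policy classes has long been known to be hard [Lit94]. The point of Thm. 5.1 is that hardness persists under the online conditions and coverage of the optimal policy.

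## B Proofs for Sec. 3

We drop the superscript $\pi$ when it is clear. The function $\sigma(\cdot,c)$ is concave and 1-Lipschitz, and direct calculation gives
$$\kappa x\le\sigma(x,c)\le x\wedge c,\qquad x^2|\partial_x^2\sigma|\le\sigma/2,\qquad c(1-\kappa)\le2x. \tag{6}$$
The last inequality follows from $1-t^2\le2(1-t)$ with $t=c/(x+c)$.

### B.1 Proof of Lem. 3.1

Differentiating Eq. (1) gives
$$\dot q_h=\kappa\dot x_h,\qquad\dot x_{h+1}=\mathbf P(\kappa\dot x_h\pi+q_h\dot\pi). \tag{7}$$
Hence
$$\langle\dot x_{h+1},R+\kappa V\rangle=\langle\dot x_h,\kappa V\rangle+\sum_sq_h(s)\langle\dot\pi(\cdot|s),Q(s,\cdot)\rangle .$$
Summing over $h$ proves the first claim, since $\dot x_0=0$ and $V=0$ on $\mathcal S^H$.

Along a unit direction we show $|\dot x_h|\le hGx_h$ and $|\ddot x_h|\le h^3G^2x_h$ by induction. Given these at layer $h$, Eq. (6) yields $|\dot q_h|\le hGq_h$ and $|\ddot q_h|\le(h^3+h^2/2)G^2q_h$. Eq. (7) then gives the first bound at $h+1$. For the second,
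$$|\ddot x_{h+1}|=|\mathbf P(\ddot q_h\pi+2\dot q_h\dot\pi+q_h\ddot\pi)|\le(h^3+h^2/2+2h+1)G^2x_{h+1}\le(h+1)^3G^2x_{h+1}.$$
Thus $|\ddot\Phi|\le\sum_hh^4G^2\le\beta$. ∎

### B.2 Proofs of Thm. 3.1 and Cor. 3.1

Let $A(s)=\max_{u\in\mathcal U_s}\langle u,Q(s,\cdot)\rangle-V(s)\ge0$, so that $\Delta(\pi)=\sum_h\langle q_h,A\rangle$. Put $E=A+(1-\kappa)V$, and note that $0\le E\le A+V\le H$.

**Proof of Thm. 3.1.** Fix $\pi'\in\Pi_{\mathcal U}$. Write $\bar d_h=\bar d_h^{\pi'}$ and $\bar q_h=\bar d_h\wedge Kd_h^D$. Then
$$\langle\bar d_{h+1},R+\kappa V\rangle=\sum_s\bar q_h(s)\langle\pi'(\cdot|s),Q(s,\cdot)\rangle\le\langle\bar q_h,\kappa V+E\rangle\le\langle\bar d_h,\kappa V\rangle+K\langle d_h^D,E\rangle .$$
Summing over $h$,
$$\sum_{h=1}^H\langle\bar d_h,R\rangle\le\langle d_0,\kappa V\rangle+K\sum_{h<H}\langle d_h^D,E\rangle. \tag{8}$$
Termination only lowers values, so $\langle d_0,\kappa V\rangle\le J(\pi)$. Next, $\langle d_h^D,E\rangle\le\langle\nu_h,E\rangle+H\|\nu_h-d_h^D\|_1$. By Eqs. (2) and (6),
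$$\langle\nu_h,E\rangle\le\langle q_h,A\rangle+H\langle\nu_h,1-\kappa\rangle\le\langle q_h,A\rangle+2Hh/C .$$
Since $\sum_{h<H}2Hh\le H^3$, Eq. (4) follows.

For the second claim, let $x',q'$ be the flows of $\pi'$. Concavity gives $q_h'-q_h\le\kappa(x_h'-x_h)$. As $V\ge0$,
$$\langle x'_{h+1}-x_{h+1},R+\kappa V\rangle\le\langle q_h',A\rangle+\langle q_h'-q_h,V\rangle\le\langle q_h',A\rangle+\langle x_h'-x_h,\kappa V\rangle .$$
Sum over $h$ and use $q_h'\le(C+1)q_h$, which follows from Eq. (2). ∎

**Proof of Cor. 3.1.** Eq. (8) holds unchanged with $R=\nabla F(x)$. Now $d_h^D\le q_h/\xi$ and $\|x_h\|_1\le h+1$, so its last sum is at most $\Delta(\pi)/\xi+2H^3/C$.

Since $q_h\ge\kappa x_h$, we have $\langle x_{h+1},R+\kappa V\rangle\ge\langle x_h,\kappa V\rangle$. Summing gives $\langle d_0,\kappa V\rangle\le\sum_{h\ge1}\langle x_h,R\rangle$. By concavity of $F$,
$$F(\bar d)-F(x)\le\sum_{h\ge1}\langle\bar d_h-x_h,R\rangle\le K\big(\Delta(\pi)/\xi+2H^3/C\big).$$
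Finally, $q_h\le x_h+\xi d_h^D$ implies $\|(x_h-d_h^\pi)_+\|_1\le h\xi$ by induction. Hence $F(x)\le F(d^\pi)+\xi H^2$. ∎

### B.3 Proof of Prop. 3.1

Take two actions and a uniform behavior policy. Let $\mathcal S^0=\{s_1,s_2\}$, with $d_0$ concentrated on $s_1$ and $d_0^D$ uniform. Let $\mathcal S^1=\{z,y,o\}$, with $d_1^D(z)=p:=1/(2C)$. State $y$ has reward 1, and $z$ alone leads to a terminal state with reward 1. All other rewards are zero.

State $s_2$ always moves to $z$. From $s_1$, action 1 moves to $z$ with probability $Kp$, and action 2 moves to $y$ with probability $Kp/2$. The remaining mass goes to $o$.

Every policy has $x_1(z)\ge1/2=Cp$, so $\kappa(z)\le1/4$. Hence $Q(s_1,1)\le Kp/4<Kp/2=Q(s_1,2)$. Every stationary point therefore plays action 2 and has return $Kp/2$. Action 1 shows that $\bar J_K^*\ge Kp$. ∎

### B.4 Proof of Prop. 3.2

**Construction.** Fix a state and restrict to actions with $\pi_a^D>0$. For a distribution $p\le b\pi^D$, let $\Omega(p)=\sum_a\sqrt{p_a(b\pi_a^D-p_a)}$. By Cauchy–Schwarz, $\Omega\le\sqrt b$.

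Add a quit action leading to a new state with reward 1, at which the episode ends. Replace each data tuple by a quit tuple with probability $1/2$. Let $\mathcal U_s$ consist of the vectors that put mass $(1-\tau)p$ on the original actions and $\tau\Omega(p)/\sqrt b$ on quitting. Let $\pi_\theta$ be the lift of $p_\theta$. Then $C^{\mathbf a}=2b$ is valid.

Lifting a comparator retains at least a $(1-\tau)^h$ fraction of $\bar d_h$, which costs at most $\tau H^2$. Also $J(\pi_\theta)\le J(p_\theta)+\tau H$. This proves the transfer claim.

**Derivatives.** Write $t_a=\langle\phi(s,a),\theta_h\rangle-\omega$. We have $\ell'(t)=\frac b2(1+t^2)^{-3/2}$, $\ell'\le2\ell$ and $|\ell''|\le\frac32\ell'$.

Differentiate $\sum_a\pi_a^D\ell(t_a)=1$ along a unit direction. The first derivative shows that $\dot\omega$ is a weighted average of the numbers $\langle\phi(s,a),\dot\theta_h\rangle$, so $|\dot t_a|\le2$. The second gives $|\ddot t_a|=|\ddot\omega|\le6$. Therefore $|\dot p_a|\le4p_a$ and $|\ddot p_a|\le24p_a$.

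Also $\Omega(p_\theta)=\frac b2\sum_a\pi_a^D\chi(t_a)$ with $\chi(t)=(1+t^2)^{-1/2}$. Since $|\chi'|\le\chi/2$ and $|\chi''|\le\chi$, we get $|\dot\Omega|\le\Omega$ and $|\ddot\Omega|\le7\Omega$. So $G=5$ works.

**Completeness.** Define
$$\theta_h^*=\frac{(1-\tau)\sqrt b}{\tau}\sum_{s'}\mu(s')(R+\kappa V)(s'),$$
summing over the original states of layer $h+1$. Then $\|\theta_h^*\|_2\le r$. The one-step objective at $s$ is $\tau/\sqrt b$ times the concave function
$$f(p)=\sum_ap_a\langle\phi(s,a),\theta_h^*\rangle+\Omega(p).$$
One checks that $\partial_a\Omega(p_\theta)=-t_a$. Hence $\partial_af(p_\theta)=y_a+\omega$, where $y_a=\langle\phi(s,a),\theta_h^*-\theta_h\rangle$. At $\theta=\theta^*$ this is constant in $a$, so $p_{\theta^*}$ maximizes $f$ at every state. Thus $\varepsilon_\Pi=0$.

**Gradient domination.** Let $\bar y$ be the derivative of $\omega$ along $\theta^*-\theta$. The derivative of $f(p_\theta)$ in that direction is $\sum_a\pi_a^D\ell'(t_a)(y_a-\bar y)^2$. The Hessian of $\Omega$ is diagonal, with entries at most $-2/(b\pi_a^D)$. So for any feasible $p'$, writing $p=p_\theta$,
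$$f(p')-f(p)\le\sum_a\Big[(y_a-\bar y)(p_a'-p_a)-\frac{(p_a'-p_a)^2}{b\pi_a^D}\Big]\le\frac b4\sum_a\pi_a^D(y_a-\bar y)^2 .$$
The $t_a$ lie in an interval of length at most $2r$ that contains $\ell^{-1}(1)$, and $|\ell^{-1}(1)|\le\sqrt b/2\le r$. Hence $|t_a|\le3r$. The improvement is therefore at most $\frac12(1+9r^2)^{3/2}\le16r^3$ times the directional derivative. Summing with weights $q_h(s)$ and applying Lem. 3.1 finishes the proof. ∎

### B.5 Proof of Thm. 3.2

Consider a parameter $\theta$, positive weights $w_h$ on $\mathcal S^h$, and real functions $v_{h+1}$ on $\mathcal S^{h+1}$. Call them a *trap* if:

- each $\theta_h$ is stationary for $\theta_h'\mapsto\sum_sw_h(s)\langle\pi_{\theta_h'}(\cdot|s),Pv_{h+1}(s,\cdot)\rangle$; and
- $\pi_\theta$ fails to be greedy for $Pv$ over $\mathcal U_s$ at some state.

A trap remains a trap if any $w_h$ or $v_h$ is multiplied by a positive constant, or a constant is added to any $v_h$. We show that each statement of the theorem is equivalent to the absence of traps.

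Both gradients have the form in the first bullet. Offline, Lem. 3.1 gives weights $q_h$ and $v=R+\kappa V$. Online, the same formula holds with $\kappa\equiv1$ and weights $w_h=\lambda|_{\mathcal S^h}+\mathbf P^\pi w_{h-1}$, where $w_{-1}=0$. Since $\Theta$ is a product, stationarity is equivalent to stationarity in each layer.

A policy that is greedy everywhere maximizes its objective. Online this is Bellman optimality, and offline it is the second claim of Thm. 3.1. So a spurious stationary point of either objective gives a trap.

Conversely, take a trap and write $\pi=\pi_\theta$. We realize it in both settings.

*Online weights.* Choose $\alpha_h>0$ successively so that $\alpha_hw_h>\mathbf P^\pi(\alpha_{h-1}w_{h-1})$ pointwise. Let $\lambda$ be proportional to the differences.

*Offline weights.* Given $x_h$, the map $t\mapsto\sigma(x_h(s),Ct)+t$ is a continuous increasing bijection of $[0,\infty)$. So each $\alpha>0$ determines a unique positive $\nu_h$ with $q_h=\alpha w_h$. Its mass varies continuously from $0$ to $\infty$ with $\alpha$. Choose $\alpha$ to make the mass one, and continue to the next layer. This fixes $\kappa$.

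*Rewards.* In either setting, proceed backward from $V_H=0$. Let $V_h(s)=\langle\pi(\cdot|s),Pv_{h+1}(s,\cdot)\rangle$ for $h<H$. Add a constant to $v_h$ so that $R:=v_h-\kappa V_h\ge0$ on $\mathcal S^h$. At the end, scale all $v_h$ by one positive factor so that $R\le1$.

Now $\theta$ is stationary. Since $\mathcal U_s$ is convex, we may move toward a greedy choice at a state where $\pi$ is not greedy. This direction has positive derivative, so $\theta$ is spurious. ∎

## C Proofs for Sec. 4

For nonnegative measures write $\mathsf h(a,b)=\|\sqrt a-\sqrt b\|_2$. This distance does not increase under $\mathbf P$, or when both measures are multiplied by one $[0,1]$-valued function. By Cauchy–Schwarz,
$$\|a-b\|_1\le\mathsf h(a,b)\big(2\sqrt{\|b\|_1}+\mathsf h(a,b)\big). \tag{9}$$

Let $\delta'=\delta/(10H\mathsf pN_\Theta)$. A density at distance $\mathsf h$ from the truth has at least the true likelihood with probability at most $e^{-n\mathsf h^2/2}$. This is Markov's inequality for the square root of the likelihood ratio. Hence, except with probability $2H\delta'$,
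$$\mathsf h(\nu_h,d_h^D),\ \mathsf h(\nu_h^\dagger,d_h^{D,\dagger})\le\sqrt{2\iota/n}\quad\text{for all }h. \tag{10}$$
We condition on this event.

### C.1 One-step estimation

**Lemma C.1.** *Let $0\le\rho\le M\nu_h\pi^D$ be independent of $\mathcal D_h^{\rm reg}$, with a target covered by Asm. 4.1. With probability at least $1-2\delta'$, $\mathsf h(\widehat{\mathbf P}_h\rho,\mathbf P\rho)\le6\sqrt{M\iota/n}$.*

*Proof.* Let $L(f)=f(s')-y\log f(s')$. Since $t^y\le1+y(t-1)$ for $t\ge0$ and $y\in[0,1]$,
$$\mathbb E\big[e^{(L(f^*)-L(f))/2}\mid s'\big]\le e^{(f^*-f)/2}\big(1+\sqrt{ff^*}-f^*\big)\le e^{-(\sqrt f-\sqrt{f^*})^2/2}\le1-\tfrac13(\sqrt f-\sqrt{f^*})^2 .$$
This also holds where $f^*=0$, since there $y=0$ almost surely. By Markov's inequality and a union bound, with probability at least $1-\delta'$ every $f\in\mathcal W$ satisfies
$$\frac n3\,\mathbb E(\sqrt f-\sqrt{f^*})^2\le\frac12\sum_i\big(L_i(f)-L_i(f^*)\big)+\iota .$$
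For $f=\widehat f$, the sum is at most its value at $\bar f$. Since $\bar f\ge f^*$, that value is at most $Z=\sum_i(\bar f-f^*)(s_i')$. The summands of $Z$ lie in $[0,1]$ and have mean at most $1/n$, so $\mathbb Ee^Z\le e^2$. Thus $Z\le2+\iota$ with probability at least $1-\delta'$. As $\iota\ge2$, we get $\mathbb E(\sqrt{\widehat f}-\sqrt{f^*})^2\le6\iota/n$.

Now apply the triangle inequality along
$$\widehat f\nu_h^\dagger,\qquad\widehat fd_h^{D,\dagger},\qquad f^*d_h^{D,\dagger}=\mathbf P(y\,d_h^D\pi^D),\qquad\mathbf P(y\,\nu_h\pi^D).$$
The three distances are at most $\sqrt{2\iota/n}$, $\sqrt{6\iota/n}$ and $\sqrt{2\iota/n}$. Multiplying the measures by $M$ multiplies the distance by $\sqrt M$. ∎

### C.2 Proof of Thm. 4.1

Fix a point of the net. The targets at layer $h$ depend only on the likelihood data and on earlier layers, so they are independent of $\mathcal D_h^{\rm reg}$. By the truncation and Eq. (6), each argument of $\widehat{\mathbf P}_h$ is bounded in absolute value by $\widehat q_h\pi\le M\nu_h\pi^D$. So Lem. C.1 applies to every regression.

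Let $\eta=24\sqrt{HM\iota/n}\le1$. By Eq. (9), each regression has $\ell_1$ error at most $\eta$ as long as $\|\widehat q_h\|_1\le2H$.

**Occupancies.** Both $\sigma(\cdot,c)$ and $\mathbf P^\pi$ are nonexpansive in $\ell_1$. Induction gives
$$\|\widehat q_h-q_h\|_1\le\|\widehat x_h-x_h\|_1\le h\eta .$$
The induction maintains $\|\widehat q_h\|_1\le2H$ for $h<H$, and $\|\widehat x_h\|_1\le2H$ for $h\le H$.

**Occupancy gradients.** Fix a coordinate $j$ and let $u_h=\partial_jx_h$. With $c=C\nu_h$, pointwise
$$x_h|\widehat\kappa-\kappa|\le\frac{2x_hc\,|\widehat x_h-x_h|}{(x_h+c)(\widehat x_h+c)}\le2|\widehat x_h-x_h| .$$
Since $|u_h|\le hGx_h$, this gives $\|\widehat\kappa\widehat u_h-\kappa u_h\|_1\le\|\widehat u_h-u_h\|_1+2h^2G\eta$.

Compare the update with Eq. (7). The two regressions contribute $2HG\eta$, and replacing $q_h$ by $\widehat q_h$ contributes $hG\eta$. Truncation adds at most $(h+1)G\|\widehat x_{h+1}-x_{h+1}\|_1$. Hence
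$$\|\widehat u_{h+1}-u_{h+1}\|_1\le\|\widehat u_h-u_h\|_1+\big(2h^2+2H+h+(h+1)^2\big)G\eta .$$
The bracket is at most $6H^2$, so $\|\widehat u_h-u_h\|_1\le6H^3G\eta$ for all $h$.

**Final average.** Let $w=\widehat x_{h+1}/\nu_h^\dagger\le M$. Each summand of $\widehat g_j$ is at most $HGw(s')$ in absolute value. Eqs. (9) and (10) give $\|w(d_h^{D,\dagger}-\nu_h^\dagger)\|_1\le\eta$. The mean of a summand is therefore within $HG\eta$ of $\langle\widehat u_{h+1},R\rangle$, and its variance is at most $3H^3G^2M$.

By Bernstein's inequality, except with probability $2\delta'$, the sample average deviates from its mean by at most
$$HG\Big(\sqrt{6HM\iota/n}+\frac{4M\iota}{3n}\Big)\le HG\eta .$$

Summing over layers, each coordinate has error at most $8H^4G\eta$. The Euclidean error is thus at most $192H^4G\sqrt{H\mathsf pM\iota/n}$. The total failure probability over the net is at most $10H\mathsf pN_\Theta\delta'=\delta$. Finally, $\|[\theta]-\theta\|_2\le1/(\beta n)$, so rounding changes the true gradient by at most $1/n$. ∎

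### C.3 Proof of Thm. 4.2

Note that $M\le2CC^{\mathbf a}$ and $\sqrt{C\Lambda/n}=1/C=(\Lambda/n)^{1/3}$. If $n<576HM\iota$, this quantity exceeds $1/34$ and the claim is trivial for $c\ge34$. Otherwise, work on the event of Thm. 4.1.

Consider a step from $\theta$ to $\theta^+$, of length $r$. The projection satisfies
$$\langle\widehat g,\theta'-\theta^+\rangle\le\beta\langle\theta^+-\theta,\theta'-\theta^+\rangle\quad\text{for all }\theta'\in\Theta. \tag{11}$$
Taking $\theta'=\theta$ gives $\langle\widehat g,\theta^+-\theta\rangle\ge\beta r^2$. By smoothness,
$$\Phi(\pi_{\theta^+})-\Phi(\pi_\theta)\ge\frac\beta2r^2-\zeta r\ge\frac\beta4r^2-\frac{\zeta^2}\beta .$$
Since $0\le\Phi\le H^2$ and $T\ge n/C$, the shortest step has $\beta r\le2H\sqrt{\beta/T}+2\zeta\le4\zeta$.

For this step, $\|\nabla\Phi(\pi_{\theta^+})-\widehat g\|_2\le\beta r+\zeta$. Eq. (11) then gives $\mathrm{Gap}(\theta^+)\le\mathsf D(2\beta r+\zeta)\le9\mathsf D\zeta$. Eq. (10) implies $\|\nu_h-d_h^D\|_1\le2\sqrt{2\iota/n}$. By Thm. 3.1 and Asm. 3.1, for every $K$,
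$$\bar J_K^*-J(\widehat\pi)\le K\Big(\varepsilon_\Pi+9m\mathsf D\zeta+H^3/C+2H^2\sqrt{2\iota/n}\Big).$$
Each of the last three terms is $O(H^3\sqrt{C\Lambda/n})$. ∎

### C.4 Proof of Rem. 4.1

Use the normalization of Prop. 3.2. Every target has $f^*=\langle\mu,\psi\rangle/\langle\mu,\psi_0\rangle$, where $\psi=\mathbb E[y\phi]$ and $\psi_0=\mathbb E[\phi]$ lie in the unit ball. The denominator equals $d_h^{D,\dagger}$.

Take an $\alpha$-net of the ball with $\alpha=1/(4nB_\mu)$. For $\mu\in\Upsilon$ and net points $\widetilde\psi,\widetilde\psi_0$, include in $\mathcal W$ the function
$$\bar f=1\wedge\frac{(\langle\mu,\widetilde\psi\rangle+\alpha\|\mu\|_2)_+}{(\langle\mu,\widetilde\psi_0\rangle-\alpha\|\mu\|_2)_+},$$
read as 1 where the denominator vanishes.

For the true $\mu$ and the nearest net points, the numerator rises and the denominator falls, each by at most $2\alpha\|\mu\|_2$. So $\bar f\ge f^*$ and $d_h^{D,\dagger}(\bar f-f^*)\le4\alpha\|\mu\|_2$ pointwise. This sums to at most $1/n$. The class has at most $|\Upsilon|(3/\alpha)^{2k}$ elements. ∎

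## D Proof of Thm. 5.1

We use the hardness of Label Cover [ALMSS98; Raz98]. An instance is a bipartite graph $(\mathsf U,\mathsf V,\mathsf E)$ with maps $\psi_e:\Sigma\to\Sigma$. Labels $(a,b)$ satisfy edge $e$ if $b=\psi_e(a)$. For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than an $\eta$ fraction of the edges. Take $\eta=\gamma/4$ and $K=|\Sigma|$.

**The MDP.** Let $(a^*,b^*)$ be a satisfying labeling. Set $\mathcal A=\Sigma$ and
$$\mathcal S^0=\mathsf E,\qquad\mathcal S^1=\mathsf E\times\Sigma,\qquad\mathcal S^2=\mathsf E\times\Sigma^2,\qquad\mathcal S^3=\{0,1\}.$$
The initial distribution is uniform, and the first two transitions append the action to the state. For $e=(u,v)$, state $(e,a,b)$ moves to terminal state 1 if
$$b=\psi_e(a)\quad\text{or}\quad a=a^*(u)\quad\text{or}\quad b=b^*(v), \tag{12}$$
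and to terminal state 0 otherwise. Terminal state 1 has reward 1, and all other rewards are zero.

**Policies and data.** A parameter $\theta$ assigns a distribution over $\Sigma$ to each vertex. The policy plays $\theta_u$ at $e=(u,v)$, plays $\theta_v$ at $(e,a)$, and acts uniformly on $\mathcal S^2$.

The distributions $d_0^D$ and $d_1^D$ are uniform. The distribution $d_2^D$ is uniform on the states $(e,a,\psi_e(a))$, all of which move to terminal state 1. Thus the law of the data can be computed from the Label Cover instance without knowing $(a^*,b^*)$.

**Properties 1 and 2.** Let $\pi^*$ play $(a^*,b^*)$. By Eq. (12), actions $a^*(u)$ and $b^*(v)$ have true value 1 under every policy. So $\pi^*$ is always greedy and $J(\pi^*)=1$. The one-step objective is linear in $\theta$, which gives $m=1$. Since the labeling satisfies every edge, $d_h^{\pi^*}\le|\Sigma|d_h^D$.

**Property 3.** For randomized labelings, let $\mathrm{val}(\theta_{\mathsf U},\theta_{\mathsf V})$ be the probability that a uniformly random edge is satisfied. A union bound over Eq. (12) gives
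$$J(\pi_\theta)\le\mathrm{val}(\theta_{\mathsf U},\theta_{\mathsf V})+\mathrm{val}(\theta_{\mathsf U},b^*)+\mathrm{val}(a^*,\theta_{\mathsf V}).$$
If $J(\pi_\theta)\ge\gamma$, then the best response to $\theta_{\mathsf U}$ or the best response to $\theta_{\mathsf V}$ has value at least $\gamma/3$. Both can be computed one vertex at a time.

Given any Label Cover instance, run the supposed algorithm on the corresponding data law, stopping at its polynomial time bound. Accept if it returns a valid $\theta$ and either best response has value at least $\gamma/3$. Satisfiable instances are accepted with probability at least $2/3$. Instances of value at most $\gamma/4$ are never accepted. Hence NP = RP. ∎
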